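\documentclass[a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimally smooth penalty functions for nonlinear semidefinite programming problems and their application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how smooth a penalty function for a $d\times d$ semidefinite constraint can be. The squared distance to the cone is not twice differentiable, and Yamakawa recently replaced it by a quartic trace function so that second-order methods can be used. We ask what the additional smoothness costs and whether this function is the best choice. Among the functions that vanish on the cone and dominate the cubed distance to it, the least Lipschitz constant of the Hessian is shown to be asymptotic to $0.7146\ldots\times\sqrt d$. Among convex functions it is asymptotic to $\frac89\sqrt d$, and the convex quartic analogue is $\frac38d$. The cubic and quartic trace functions are exactly optimal among convex spectral formulas that do not depend on $d$. Nevertheless, maximizing over one scalar shift improves them by the asymptotic factors $27/4$ and $64$, and no convex function does better. We also show that every cone with a $\nu$-self-concordant barrier has a penalty function with constant $O(\sqrt\nu)$. Finally, the proposed convex functions are used in a penalty method for second-order stationary points.
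\end{abstract}

\section{Introduction}
This study concerns the smoothness of penalty functions for the nonlinear semidefinite programming problem (NSDP)
\begin{align}\label{NSDP}
\mathop{\rm minimize}_{x\in\R^n}\ f(x)\qquad\text{subject to}\quad g(x)=0,\quad G(x)\succeq O.
\end{align}
Here $f\colon\R^n\to\R$, $g\colon\R^n\to\R^m$, and $G\colon\R^n\to\S^d$ are of class $C^2$, and $\S^d$ is the space of real symmetric matrices of order $d$ with the Frobenius norm. We write $\S^d_+$ for the positive semidefinite cone and $\rho(X)$ for the distance from $X$ to it.

Methods for first-order stationary points of~\eqref{NSDP} commonly penalize the matrix constraint by $\rho^2$; see, e.g., \cite{AHV}. Its gradient has Lipschitz constant $2$ for every $d$, but it is not twice differentiable. This became an obstacle when Li, Yamakawa, and Fukuda~\cite{LYF} introduced the second-order sequential optimality conditions AKKT2 and CAKKT2. Yamakawa~\cite{Yam} removed the obstacle by using the member $p=4$ of the family
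\[
T_p(X)\coloneqq\tr([-X]_+^p),
\]
in which $T_2=\rho^2$. He proved that $T_4$ is of class $C^2$ and obtained an implementable method for AKKT2 and CAKKT2 points.

The guarantees of second-order methods depend on how fast the Hessian varies~\cite{NP}, and here the change of exponent has a cost. Infeasibility is still measured by $\rho$ in~\cite{Yam}, whereas $T_p$ dominates $\rho^p$ only after multiplication by $d^{p/2-1}$. The resulting bound on the $p$-th derivative is $6\sqrt d$ for $p=3$ and $24d$ for $p=4$. It is therefore natural to ask how much of this growth is forced by smoothness, and which penalty function is the smoothest.

The closest results known to us are the following. Samakhoana and Grimmer~\cite{SG1,SG2} studied optimal smoothings of sublinear functions and cones, with smoothness measured by the Lipschitz constant of the gradient. At that order, Euclidean regularization is independent of the dimension~\cite{LL}. At the next order it is not. Wells~\cite{Wel} showed that a function on $\ell_2$ with uniformly continuous second derivative cannot separate an orthant from the points at unit distance from it; see also Nemirovskii and Semenov~\cite{NS}. Thus the necessity of some growth in $d$ is classical. To our knowledge, the sharp constants and the functions attaining them have not been found, even for $d$ scalar inequalities.

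In this study, we find them. Let $\Lambda_p(d)$ be the infimum of the Lipschitz constant of $\D^{p-1}P$ over all $P\ge\rho^p$ that vanish on $\S^d_+$, and let $\Lambda^{\rm c}_p(d)$ be the infimum over convex $P$. We prove that, as $d\to\infty$,
\[
\Lambda_3(d)\sim\frac34\Bigl(\frac{69-11\sqrt{33}}6\Bigr)^{3/2}\sqrt d,\qquad
\Lambda^{\rm c}_3(d)\sim\frac89\sqrt d,\qquad
\Lambda^{\rm c}_4(d)\sim\frac38\,d,
\]
and that each right-hand side is a lower bound for every $d$. The two convex bounds are attained asymptotically by multiples of
\[
\max_{w\ge0}\bigl\{\tr([wI-X]_+^p)-\kappa w^p\bigr\},
\]
where $\kappa$ is slightly larger than $d$. Some dependence on $d$ is necessary for such an improvement: we show that $T_p$ is the pointwise largest convex spectral penalty function of its smoothness whose formula does not involve $d$. Moreover, the factor $\sqrt d$ is an instance of a general bound $O(\sqrt\nu)$, where $\nu$ is the barrier parameter of interior-point theory.

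Section~\ref{sec:pre} fixes notation and collects basic facts. Section~\ref{sec:lower} proves the lower bounds and the extremal property of $T_p$. Section~\ref{sec:upper} constructs the optimal functions and treats general cones. Section~\ref{sec:method} applies the convex functions to~\eqref{NSDP}, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
We first fix notation, then define the constants under study, and finally recall the optimality conditions needed in Section~\ref{sec:method}.

\subsection{Mathematical notation}
Let $[t]_+\coloneqq\max\{t,0\}$. Scalar functions act on $X\in\S^d$ through its eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_d(X)$, so that $\rho(X)=\Vert[-X]_+\Vert_{\rm F}$. We put $\langle X,Y\rangle\coloneqq\tr(XY)$. Divided differences of $\phi\colon\R\to\R$ are written $\phi[t_1,\dots,t_j]$, and $\E$ denotes expectation.

For a function $P$ on a Euclidean space, $\D^jP(X)[H^j]$ is its $j$-th derivative at $X$ evaluated at $(H,\dots,H)$. Multilinear forms carry the operator norm. By a theorem of Banach~\cite{Ban} on symmetric forms,
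\[
\Vert\D^jP(X)\Vert=\max\{|\D^jP(X)[H^j]|;\ \Vert H\Vert=1\}.
\]
For an integer $p\ge2$, we denote by $M_p(P)$ the Lipschitz constant of $\D^{p-1}P$, with $M_p(P)=\infty$ if $P\notin C^{p-1}$. In particular, $M_3(P)$ is the Lipschitz constant of the Hessian.

\subsection{Smoothness of penalty functions}
\begin{definition}
A function $P\colon\S^d\to\R$ is a \emph{penalty function} if it is zero on $\S^d_+$ and positive elsewhere. It is \emph{$p$-normalized} if $P\ge\rho^p$. We define $\Lambda_p(d)$ as the infimum of $M_p(P)$ over all $p$-normalized penalty functions, and $\Lambda_p^{\rm c}(d)$ as the infimum over the convex ones.
\end{definition}

\noindent
Normalized functions give a common feasibility guarantee for a given penalty parameter $\gamma$. Indeed, $f(x)+\gamma P(G(x))\le f(x_0)$ implies $\rho(G(x))^p\le(f(x_0)-\inf f)/\gamma$.

For an integer $q\ge1$, let $Q_q(Y)\coloneqq\tr([Y]_+^q)$, and let $Q_0(Y)$ be the number of positive eigenvalues of $Y$. Near a nonsingular $Y$, these functions are analytic by the Cauchy integral formula. There we have $\D Q_q(Y)[I]=qQ_{q-1}(Y)$, and $\nabla Q_1(Y)$ is an orthogonal projector. The next lemma is a standard consequence of the Daleckii--Krein formula (cf.~\cite{Bha}).

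\begin{lemma}\label{lem:trace}
Let $j\ge2$ and $\phi\in C^j(\R)$. Then $Y\mapsto\tr\phi(Y)$ is of class $C^j$, its gradient is $\phi'(Y)$, and
\begin{align}\label{eq:trace}
\Vert\D^j(\tr\phi)(Y)\Vert\le\max\{|\phi^{(j)}(t)|;\ \lambda_d(Y)\le t\le\lambda_1(Y)\}.
\end{align}
Moreover, $Q_q$ is convex and $M_q(Q_q)=q!$ for every $q\ge2$.
\end{lemma}

\begin{proof}
We may assume that $Y=\diag(y_1,\dots,y_d)$. For a polynomial $\phi$, expansion of the monomials gives
\begin{align}\label{eq:DK}
\D^j(\tr\phi)(Y)[H^j]=(j-1)!\sum_{i_1,\dots,i_j}\phi'[y_{i_1},\dots,y_{i_j}]\,H_{i_1i_2}H_{i_2i_3}\cdots H_{i_ji_1}.
\end{align}
Each divided difference equals $\phi^{(j)}(t)/(j-1)!$ for some $t\in[\lambda_d(Y),\lambda_1(Y)]$. The matrix $\bar H$ with entries $|H_{ik}|$ satisfies $\tr(\bar H^j)\le\Vert\bar H\Vert_{\rm F}^j=\Vert H\Vert_{\rm F}^j$. This proves~\eqref{eq:trace} for polynomials. Polynomial approximation in the $C^j$ norm on compact intervals then yields the first assertion, and also~\eqref{eq:DK}, for all $\phi\in C^j(\R)$.

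Mollifications of $[t]_+^q$ are convex, have $q$-th derivative bounded by $q!$, and converge locally in $C^{q-1}$. Hence $Q_q$ is convex by~\eqref{eq:DK} with $j=2$, and $M_q(Q_q)\le q!$ by~\eqref{eq:trace}. Equality is seen along $Y=\diag(t,0,\dots,0)$.
\end{proof}

\noindent
By H\"older's inequality, which is tight at $X=-I$, the smallest $p$-normalized multiple of $T_p$ is $d^{p/2-1}T_p$. Consequently,
\begin{align}\label{eq:plain}
\Lambda_p(d)\le\Lambda_p^{\rm c}(d)\le M_p(d^{p/2-1}T_p)=p!\,d^{p/2-1}.
\end{align}
The following lemma allows us to estimate derivatives outside the cone only.

\begin{lemma}\label{lem:glue}
Let $K$ be a closed convex cone in a Euclidean space, with distance function $\rho$. Let $P$ be zero on $K$ and of class $C^{p-1}$ outside $K$, where $\Vert\D^jP\Vert\le C\rho^{p-j}$ for $0\le j\le p-1$ and some $C>0$. If $\D^{p-1}P$ is $M$-Lipschitz on every ball disjoint from $K$, then $M_p(P)\le M$.
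\end{lemma}

\begin{proof}
Extend each $\D^jP$ by zero on $K$. For $j\le p-2$, the growth bound shows that the extension is differentiable at every point of $K$, with derivative zero. For $j=p-1$, it shows continuity. Thus $P\in C^{p-1}$. A segment meets $K$ in a possibly empty subsegment, on which $\D^{p-1}P=0$, and $\D^{p-1}P$ is $M$-Lipschitz on each of the at most two remaining pieces.
\end{proof}

\subsection{Optimality conditions}
Let $L(x,y,Z)\coloneqq f(x)-\langle g(x),y\rangle-\langle G(x),Z\rangle$, and let $\bar x$ be feasible for~\eqref{NSDP}. For $x$ near $\bar x$, let the columns of $U(x)$ be orthonormal eigenvectors for the $\dim\ker G(\bar x)$ smallest eigenvalues of $G(x)$, and put
\[
S(x,\bar x)\coloneqq\{h\in\R^n;\ \nabla g(x)^\top h=0,\ U(x)^\top(\D G(x)h)U(x)=O\}.
\]

\begin{definition}[see \cite{AHV,LYF,Yam}]
Suppose that $x_k\to\bar x$, $Z_k\succeq O$, and $\nabla_xL(x_k,y_k,Z_k)\to0$.
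\begin{itemize}
\item[(i)] The point $\bar x$ is an \emph{AKKT point} if there are orthogonal matrices $R_k\to R$ such that $R_k^\top Z_kR_k$ and $R^\top G(\bar x)R$ are diagonal, and a diagonal entry of the former is eventually zero whenever that of the latter is positive.
\item[(ii)] It is a \emph{CAKKT point} if $G(x_k)Z_k+Z_kG(x_k)\to O$.
\item[(iii)] It is an \emph{AKKT2} (respectively, \emph{CAKKT2}) \emph{point} if (i) (respectively, (ii)) holds and there is $\varepsilon_k\to0$ such that, for all large $k$, all $h\in S(x_k,\bar x)$, and $H=\D G(x_k)h$,
\begin{align}\label{eq:second}
h^\top\nabla^2_{xx}L(x_k,y_k,Z_k)h+2\langle Z_k,HG(x_k)^\dagger H\rangle\ge-\varepsilon_k\Vert h\Vert^2,
\end{align}
where $\dagger$ denotes the Moore--Penrose inverse.
\end{itemize}
\end{definition}

\section{Limits on the smoothness of penalty functions}\label{sec:lower}
The aim of this section is to bound $\Lambda_p(d)$ and $\Lambda^{\rm c}_p(d)$ from below. By a \emph{section} of $P$ we mean a function of one variable obtained from $z\mapsto P(-\diag(z))$ by fixing all coordinates but one. We reduce the problem to sections by Lindeberg's replacement method~\cite{Lin}.

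\begin{lemma}\label{lem:replace}
Let $P$ be a $p$-normalized penalty function with $M\coloneqq M_p(P)<\infty$. Let $\xi$ and $\eta\le0$ be random variables with finitely many values, and put $\mu\coloneqq\E([\xi]_+^2)$. If $c>0$ satisfies $\E\psi(\xi)-\E\psi(\eta)\le cM$ for every section $\psi$ of $P$, then
\[
M\ge c^{-1}\mu^{p/2}d^{p/2-1}.
\]
\end{lemma}

\begin{proof}
Take mutually independent copies $\xi_1,\dots,\xi_d$ of $\xi$ and $\eta_1,\dots,\eta_d$ of $\eta$, and let
\[
X_i\coloneqq-\diag(\xi_1,\dots,\xi_i,\eta_{i+1},\dots,\eta_d).
\]
Conditioning on the coordinates other than the $i$-th gives $\E P(X_i)-\E P(X_{i-1})\le cM$. Since $X_0\succeq O$, we have $P(X_0)=0$. Summation and Jensen's inequality yield
\begin{align}\label{eq:replace}
cMd\ge\E P(X_d)\ge\E(\rho(X_d)^p)\ge\bigl(\E(\rho(X_d)^2)\bigr)^{p/2}=(\mu d)^{p/2},
\end{align}
which is the assertion.
\end{proof}

Every convex penalty function is \emph{monotone}, that is, $P(X+W)\le P(X)$ for $W\succeq O$. This follows by letting $t\downarrow0$ in $P((1-t)X+W)\le(1-t)P(X)+tP(W/t)$. Its sections are therefore convex and nondecreasing. For the nonconvex case, we use the positive root $\tau$ of $\tau^2=\tau+8$ and two associated constants:
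\[
\tau=\frac{1+\sqrt{33}}2,\qquad b\coloneqq\frac{2\tau^2}{(\tau+1)(\tau+2)}=\frac{69-11\sqrt{33}}6,\qquad c_*\coloneqq\frac34b^{3/2}=0.7146\ldots.
\]

\begin{theorem}\label{thm:lower}
For every $d\ge1$, the following statements hold:
\begin{itemize}
\item[(i)] $\Lambda_p(d)\ge(2^{1-p}d)^{p/2-1}$ for every $p\ge2$;
\item[(ii)] $\Lambda_3(d)\ge c_*\sqrt d$;
\item[(iii)] $\Lambda_3^{\rm c}(d)\ge\frac89\sqrt d$ and $\Lambda_4^{\rm c}(d)\ge\frac38d$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:replace}. Every section $\psi$ has an $M$-Lipschitz $(p-1)$-th derivative, so $|\psi^{(p)}|\le M$ almost everywhere.

(i) Let $\xi=1-j$ with probability $2^{1-p}\binom pj$ for even $j\in\{0,\dots,p\}$, and define $\eta$ in the same way for odd $j$. Then $\E\psi(\xi)-\E\psi(\eta)$ is $2^{1-p}$ times a $p$-th difference of $\psi$ with unit step. Thus $c=\mu=2^{1-p}$ is admissible.

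(ii) We have
\[
\frac{\psi(\tau)}{\tau(\tau+1)(\tau+3)}-\frac{\psi(0)}{3\tau}+\frac{\psi(-1)}{2(\tau+1)}-\frac{\psi(-3)}{6(\tau+3)}=\psi[-3,-1,0,\tau]\le\frac M6.
\]
The four coefficients sum to zero. Since $\tau(\tau+3)=4(\tau+2)$, the two positive ones sum to $(\tau+2)/(2\tau(\tau+3))=1/8$. Hence eight times the left-hand side equals $\E\psi(\xi)-\E\psi(\eta)$ for random variables $\xi\in\{\tau,-1\}$ and $\eta\in\{0,-3\}$, where $\xi=\tau$ has probability $2/((\tau+1)(\tau+2))$. Thus $c=4/3$ and $\mu=b$.

(iii) We take $\eta=0$. For $p=3$, Taylor's formula at $-1$ gives
\[
\psi(2)+8\psi(-1)-9\psi(0)=-6\psi'(-1)+\frac12\int_{-1}^2\bigl((2-t)^2-9[-t]_+^2\bigr)\psi'''(t)\,dt\le3M,
\]
because $\psi'(-1)\ge0$ and the kernel is nonnegative. Let $\xi=2$ with probability $1/9$ and $\xi=-1$ otherwise. Then $c=1/3$ and $\mu=4/9$, which gives the first bound. For $p=4$, we also use $\psi''(-1)\ge0$ and obtain
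\[
\psi(1)+7\psi(-1)-8\psi(0)=-6\psi'(-1)-2\psi''(-1)+\frac16\int_{-1}^1\bigl((1-t)^3-8[-t]_+^3\bigr)\psi^{(4)}(t)\,dt\le\frac M3.
\]
Let $\xi=1$ with probability $1/8$ and $\xi=-1$ otherwise. Then $c=1/24$ and $\mu=1/8$, which gives the second bound.
\end{proof}

\begin{remark}\label{rem:radius}
The bounds persist if feasibility is required at a single tolerance. Suppose only that a penalty function satisfies $P(X)\ge r^p$ whenever $\rho(X)\ge r$, for one $r>0$. Replacing $P$ by $t^{-p}P(t\,\cdot)$ preserves $M_p(P)$, so for large $d$ we may assume that $r^2=\mu d-d^{2/3}$. By Chebyshev's inequality, $\rho(X_d)\ge r$ with probability $1-O(d^{-1/3})$. Thus $\E P(X_d)\ge(1-o(1))(\mu d)^{p/2}$ in~\eqref{eq:replace}, and all the bounds hold up to a factor $1-o(1)$.
\end{remark}

By Theorem~\ref{thm:lower}(i) and~\eqref{eq:plain}, the trace functions have the optimal order in $d$. They are also exactly optimal among convex spectral formulas that do not involve the matrix size.

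\begin{theorem}\label{thm:max}
Let $p\ge2$. For each $d\ge1$, let $P_d$ be a convex penalty function on $\S^d$ that depends only on the eigenvalues. Suppose that $P_{d+1}(X\oplus0)=P_d(X)$ and $M_p(P_d)\le p!$ for all $d$ and $X$. Then $P_d\le T_p$ for all $d$. The functions $T_p$ themselves satisfy these assumptions.
\end{theorem}

\begin{proof}
For a real vector $z$ of any length $d$, let $u(z)\coloneqq P_d(-\diag(z))$. This value is unchanged by permuting $z$ or appending zeros. The derivatives of $P_d$ up to order $p-1$ vanish in the interior of $\S^d_+$, and hence at $O$. Therefore $u(z)\le\Vert z\Vert^p$, which settles the case $d=1$.

Fix $z$ and let $\psi(t)\coloneqq u(z,t)$. After $N$ zeros are appended to $z$, each of the last $N$ partial derivatives of $u$ equals $\psi'(0)\ge0$. Convexity gives
\[
u(z)+\sqrt N\,\psi'(0)\le u(z,N^{-1/2},\dots,N^{-1/2})\le(\Vert z\Vert^2+1)^{p/2}.
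\]
Letting $N\to\infty$, we get $\psi'(0)=0$. Being convex and nondecreasing, $\psi$ is then constant on $(-\infty,0]$. Its derivatives of orders $1,\dots,p-1$ thus vanish at $0$, and Taylor's formula yields $u(z,t)\le u(z)+[t]_+^p$. Induction on $d$ proves $P_d\le T_p$. The last assertion follows from Lemma~\ref{lem:trace}.
\end{proof}

\section{Optimally smooth penalty functions}\label{sec:upper}
We now show that items (ii) and (iii) of Theorem~\ref{thm:lower} are asymptotically sharp. The scalar building blocks are a shifted truncated power and a Chebyshev cubic continued as a spline. Both are familiar extremal functions in Landau--Kolmogorov inequalities on a half-line~\cite{Olo,SC}.

\subsection{Convex penalty functions}
Let $p\in\{3,4\}$ and $\kappa>d$. We propose the function
\begin{align}\label{eq:def}
P_{p,\kappa}(X)\coloneqq\max_{w\ge0}\Phi(X,w),\qquad\Phi(X,w)\coloneqq\tr([wI-X]_+^p)-\kappa w^p.
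\end{align}
For $p=4$, the trace is the matrix term of the function in~\cite{Yam}, with its shift parameter set to $wI$. The difference is that the shift is now determined by $X$. Throughout, we use
\[
\alpha\coloneqq\kappa^{1/(p-1)}>1,\qquad s\coloneqq\alpha-d^{1/(p-1)}\in(0,\alpha),\qquad\Omega\coloneqq\S^d\setminus\S^d_+,
\]
and the rescaled functions
\[
\widehat P_{p,\kappa}\coloneqq c_{p,\kappa}P_{p,\kappa},\qquad c_{3,\kappa}\coloneqq\frac{4\sqrt\kappa}{27},\qquad c_{4,\kappa}\coloneqq\frac\kappa{64}.
\]

\begin{lemma}\label{lem:basic}
The maximum in~\eqref{eq:def} is attained at a unique point $w(X)$. We have $w(X)=0$ on $\S^d_+$. For $X\in\Omega$, it is the unique positive solution of
\begin{align}\label{eq:w}
\tr([wI-X]_+^{p-1})=\kappa w^{p-1},
\end{align}
and $w(X)\le\rho(X)/s$. Moreover, $\widehat P_{p,\kappa}$ is a convex $p$-normalized penalty function. The functions $w$ and $P_{p,\kappa}$ are positively homogeneous of degrees $1$ and $p$, respectively.
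\end{lemma}

\begin{proof}
If $X\succeq O$, then $\Phi(X,w)\le(d-\kappa)w^p$ and $\Phi(X,0)=0$. Hence $w(X)=0$ and $P_{p,\kappa}(X)=0$. Let $X\in\Omega$. For $w>0$,
\[
\partial_w\Phi(X,w)=pw^{p-1}\bigl(\chi(1/w)-\kappa\bigr),\qquad\chi(t)\coloneqq\sum_{j=1}^d[1-t\lambda_j(X)]_+^{p-1}.
\]
The function $\chi$ is convex, $\chi(0)=d<\kappa$, and $\chi(t)\to\infty$ as $t\to\infty$. Thus $\partial_w\Phi$ has exactly one positive zero, where it changes from positive to negative. This proves~\eqref{eq:w}. Minkowski's inequality in $\ell_{p-1}$, together with $p-1\ge2$, then gives $\alpha w\le d^{1/(p-1)}w+\rho(X)$, that is, $w\le\rho(X)/s$.

Homogeneity follows from that of $\Phi$, and $P_{p,\kappa}$ is convex as a maximum of convex functions. Finally, the arithmetic--geometric mean inequality gives $[w+t]_+^3\ge\frac{27}4w[t]_+^2$ and $[w+t]_+^4\ge16w^2[t]_+^2$ for $w\ge0$. Summing over the eigenvalues of $-X$, we obtain
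\[
P_{3,\kappa}\ge\max_{w\ge0}\Bigl\{\frac{27}4w\rho^2-\kappa w^3\Bigr\}=\frac{27\rho^3}{4\sqrt\kappa},\qquad
P_{4,\kappa}\ge\max_{w\ge0}\{16w^2\rho^2-\kappa w^4\}=\frac{64\rho^4}\kappa.\qedhere
\]
\end{proof}

\noindent
Thus an evaluation of $P_{p,\kappa}$ needs the eigenvalues of $X$ and the root of one piecewise quadratic or cubic equation. Next, we show that the dependence of the shift on $X$ adds little to the constant $p!$ of Lemma~\ref{lem:trace}.

\begin{lemma}\label{lem:smooth}
The function $P_{p,\kappa}$ is of class $C^{p-1}$ on $\S^d$, and $\nabla P_{p,\kappa}(X)=-p[w(X)I-X]_+^{p-1}$. Moreover,
\[
M_3(P_{3,\kappa})\le6\Bigl(1+\frac3s+\frac{5\alpha}{s^2}\Bigr),\qquad M_4(P_{4,\kappa})\le24\Bigl(1+\frac{167\alpha^2}{s^3}\Bigr).
\]
\end{lemma}

\begin{proof}
Write $P=P_{p,\kappa}$. Let $X\in\Omega$, $Y\coloneqq w(X)I-X$, $W\coloneqq[Y]_+$, and $\ell\coloneqq\operatorname{rank}W$. By homogeneity, we may assume $w(X)=1$ in all pointwise estimates. Then $\tr(W^{p-1})=\kappa$, so the eigenvalues of $W$ are at most $\alpha$. H\"older's inequality gives
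\begin{align}\label{eq:beta}
\beta\coloneqq\kappa-\tr(W^{p-2})\ge\alpha^{p-2}(\alpha-\ell^{1/(p-1)})\ge\alpha^{p-2}s.
\end{align}

We begin with the regularity on $\Omega$. We have $\partial_w^2\Phi(X,1)=-p(p-1)\beta<0$. By Lemma~\ref{lem:trace} and the implicit function theorem, $w$ is of class $C^{p-2}$ on $\Omega$, and its highest derivative is locally Lipschitz. Since $\partial_w\Phi=0$ at the maximizer, $\nabla P(X)=-\nabla Q_p(Y)$. Hence $P\in C^{p-1}(\Omega)$, and $\D^{p-1}P$ is locally Lipschitz on $\Omega$.

Let $\Vert H\Vert_{\rm F}=1$ and $a\coloneqq\D w(X)[H]$. Differentiating~\eqref{eq:w}, we get
\begin{align}\label{eq:a}
\langle W^{p-2},aI-H\rangle=\kappa a,\qquad\text{that is,}\qquad\beta a=-\langle W^{p-2},H\rangle.
\end{align}
As $2(p-2)\ge p-1$, we have $\Vert W^{p-2}\Vert_{\rm F}\le\alpha^{p-2}$. Also $\kappa-\ell\le(p-1)\alpha^{p-2}(\alpha-\ell^{1/(p-1)})$ by the mean value theorem. It follows from~\eqref{eq:beta} that
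\begin{align}\label{eq:abound}
\beta|a|\le\alpha^{p-2},\qquad|a|\le1/s,\qquad(\kappa-\ell)|a|\le(p-1)\alpha^{p-2}.
\end{align}
By~\eqref{eq:a}, $aI-H=O$ would force $a=0$ and $H=O$. Thus $X\mapsto Y$ is a local $C^1$ diffeomorphism. Consequently, the open set $\Omega_0\subset\Omega$ on which $Y$ is nonsingular has full measure in $\Omega$. On this set, $w$ and $P$ are analytic.

Next, we compute the derivatives of $P$. Put $V\coloneqq(H,a)$ and $E\coloneqq(O,1)$. Differentiating $\partial_w\Phi=0$ along the curve $t\mapsto(X+tH,w(X+tH))$ gives
\[
\D^2\Phi[V,E]=0,\qquad\D^3\Phi[V,V,E]+\D^2w[H^2]\,\partial_w^2\Phi=0.
\]
The acceleration of this curve is a multiple of $E$. Successive differentiation of $P(X+tH)$ therefore gives
\begin{align}\label{eq:der}
\D^jP[H^j]=\D^j\Phi[V^j]\quad(j=1,2,3),\qquad
\D^4P[H^4]=\D^4\Phi[V^4]-\frac{3(\D^3\Phi[V,V,E])^2}{\partial_w^2\Phi}.
\end{align}
These identities hold on $\Omega_0$, and those of order at most $p-1$ hold on $\Omega$. By~\eqref{eq:trace} and~\eqref{eq:abound}, the derivatives of $P$ of orders $0,\dots,p-1$ are bounded on $\{w=1\}$. Homogeneity and $w\le\rho/s$ then give the growth condition of Lemma~\ref{lem:glue}. A locally Lipschitz map whose derivative is bounded by $M$ almost everywhere is $M$-Lipschitz on balls. Hence it remains to bound $\D^pP[H^p]$ for $X\in\Omega_0$.

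Expanding $\D^pQ_p(Y)[(aI-H)^p]$ and using $\D Q_q[I]=qQ_{q-1}$, we find
\[
\frac{\D^p\Phi[V^p]}{p!}=\sum_{j=1}^p\binom pj(-1)^ja^{p-j}\frac{\D^jQ_j(Y)[H^j]}{j!}-(\kappa-\ell)a^p.
\]
Here $|\D^jQ_j(Y)[H^j]|\le j!$ for $j\ge2$, and $|\D Q_1(Y)[H]|\le\sqrt d\le\alpha^{p-2}$. By~\eqref{eq:abound},
\begin{align}\label{eq:top}
\frac{|\D^p\Phi[V^p]|}{p!}\le\sum_{j=2}^p\binom pjs^{j-p}+(2p-1)\frac{\alpha^{p-2}}{s^{p-1}}.
\end{align}
This is the assertion for $p=3$.

Finally, let $p=4$. The right-hand side of~\eqref{eq:top} is at most $1+17\alpha^2/s^3$. For the other term in~\eqref{eq:der}, we have
\[
\frac{\D^3\Phi[V,V,E]}{24}=\frac16\D^2Q_3(Y)[H^2]-2a\langle W,H\rangle-a^2(\kappa-\tr W).
\]
The first term has absolute value at most $\alpha$ by~\eqref{eq:trace}. In the second, $\Vert W\Vert_{\rm F}=\sqrt{\kappa-\beta}\le\alpha^2$. In the third, $0\le\kappa-\tr W\le2\beta$, by H\"older's inequality and $\tr(W(W-I)^2)\ge0$, respectively. By~\eqref{eq:abound}, the whole expression has absolute value at most $\alpha+4\alpha^2/s\le5\alpha^2/s$. Since $|\partial_w^2\Phi|\ge12\alpha^2s$, the last term of~\eqref{eq:der} has absolute value at most $24\cdot150\,\alpha^2/s^3$. Adding the two bounds completes the proof.
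\end{proof}

\noindent
Combining these lemmas with Theorem~\ref{thm:lower}, we obtain the sharp constants in the convex case.

\begin{theorem}\label{thm:convex}
As $d\to\infty$,
\[
\Lambda_3^{\rm c}(d)=\frac89\sqrt d\,\bigl(1+O(d^{-1/6})\bigr),\qquad\Lambda_4^{\rm c}(d)=\frac38d\,\bigl(1+O(d^{-1/12})\bigr).
\]
The same formulas hold for $M_p(\widehat P_{p,\kappa})$ with $\kappa=(d^{1/(p-1)}+d^{1/p})^{p-1}$.
\end{theorem}

\begin{proof}
Let $e\coloneqq d^{-1/(p(p-1))}$. For this $\kappa$, we have $s=d^{1/p}$, $\kappa=d(1+e)^{p-1}$, and
\[
1/s\le\alpha^{p-2}/s^{p-1}=e(1+e)^{p-2}.
\]
Lemmas~\ref{lem:basic} and~\ref{lem:smooth} give $\Lambda_p^{\rm c}(d)\le M_p(\widehat P_{p,\kappa})\le p!\,c_{p,\kappa}(1+O(e))$. Since $3!\,c_{3,\kappa}=\frac89\sqrt\kappa$ and $4!\,c_{4,\kappa}=\frac38\kappa$, the result follows from Theorem~\ref{thm:lower}(iii).
\end{proof}

\begin{remark}
The improvement over~\eqref{eq:plain} tends to $27/4$ for $p=3$ and to $64$ for $p=4$. For $p=3$, part of it is visible at moderate sizes. Lemma~\ref{lem:smooth} gives a constant below $40$ instead of $60$ for $d=100$ and $\kappa=25^2$, and below $181$ instead of $600$ for $d=10^4$ and $\kappa=160^2$. For $p=4$, our error estimate is useful only for very large $d$.
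\end{remark}

\subsection{Nonconvex penalty functions and general cones}
The remaining two results share one construction, which converts a smooth approximation of $\rho^2$ into a penalty function. It again optimizes over a scale, with the maximum replaced by an $L^q$ norm.

\begin{lemma}\label{lem:homog}
For $A\ge1$ and $\varepsilon>0$, there exists $C=C(A,\varepsilon)$ with the following property. Let $K$ be a closed convex cone in a Euclidean space, with distance function $\rho$. Let $\theta>0$, and let $\Psi$ be a $C^3$ function such that
\[
\rho^2\le\Psi\le A\rho^2+\theta,\qquad\Vert\D^2\Psi\Vert\le A,\qquad\Vert\D^3\Psi\Vert\le M.
\]
Then there is a function $P$, positively homogeneous of degree three, with $\rho^3\le P\le C\rho^3$ and
\[
M_3(P)\le(1+\varepsilon)\frac{3\sqrt3}2M\sqrt\theta+C.
\]
\end{lemma}

\begin{proof}
For $v>0$, define $\varphi_v(x)\coloneqq v^3\bigl(\theta^{-1}\Psi(\sqrt\theta\,x/v)-1-\varepsilon\bigr)$. Then
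\begin{align}\label{eq:phi}
v\rho^2-(1+\varepsilon)v^3\le\varphi_v\le Av\rho^2-\varepsilon v^3.
\end{align}
The bounds $\Psi\ge0$ and $\Vert\D^2\Psi\Vert\le A$ imply $\Vert\nabla\Psi\Vert^2\le2A\Psi$. Hence
\begin{align}\label{eq:dphi}
\Vert\nabla\varphi_v\Vert\le v\sqrt{2A(A\rho^2+v^2)},\qquad\Vert\D^2\varphi_v\Vert\le Av,\qquad\Vert\D^3\varphi_v\Vert\le M\sqrt\theta.
\end{align}
For an integer $q\ge4$, put
\[
N(x)\coloneqq\Bigl(\int_0^\infty[\varphi_v(x)]_+^q\frac{dv}v\Bigr)^{1/q},\qquad
n_q\coloneqq\Bigl(\int_0^\infty[v-(1+\varepsilon)v^3]_+^q\frac{dv}v\Bigr)^{1/q}.
\]
Since $\varphi_{tv}(tx)=t^3\varphi_v(x)$, the function $N$ is homogeneous of degree three. By~\eqref{eq:phi}, it vanishes on $K$ and satisfies $N\ge n_q\rho^3$. Its integrand is zero for $v\ge\rho(x)\sqrt{A/\varepsilon}$. As $v\to0$, the derivatives of $[\varphi_v]_+^q$ up to order three are $O(v^{q-1})$, locally uniformly in $x$. Thus we may differentiate three times under the integral sign, and $N$ is of class $C^3$ outside $K$.

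Suppose that $\rho(x)=1$. By~\eqref{eq:phi}, \eqref{eq:dphi}, and $N\ge n_q$, the quantities $N$, $\D N$, and $\D^2N$ are bounded in terms of $A$, $\varepsilon$, and $q$ only. So are all terms of $\D^3N$ that do not contain $\D^3\varphi_v$. Therefore, with $C_1=C_1(A,\varepsilon,q)$,
\[
\Vert\D^3N\Vert\le M\sqrt\theta\,N^{1-q}\int_0^\infty[\varphi_v]_+^{q-1}\frac{dv}v+C_1.
\]
By~\eqref{eq:phi}, $\int_0^\infty[\varphi_v]_+\,dv/v\le C_2\coloneqq A\sqrt{A/\varepsilon}$. H\"older's inequality then gives
\[
N^{1-q}\int_0^\infty[\varphi_v]_+^{q-1}\frac{dv}v\le N^{1-q}\,(N^q)^{\frac{q-2}{q-1}}\,C_2^{\frac1{q-1}}=\Bigl(\frac{C_2}N\Bigr)^{\frac1{q-1}}\le\Bigl(\frac{C_2}{n_q}\Bigr)^{\frac1{q-1}}.
\]
As $q\to\infty$, the number $n_q$ tends to $\max_{v>0}\{v-(1+\varepsilon)v^3\}=2/(3\sqrt{3(1+\varepsilon)})$. Hence we can fix $q=q(A,\varepsilon)$ such that $n_q^{-1}(C_2/n_q)^{1/(q-1)}\le(1+\varepsilon)3\sqrt3/2$. By homogeneity and Lemma~\ref{lem:glue}, the function $P\coloneqq N/n_q$ has the required properties.
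\end{proof}

\begin{theorem}\label{thm:all}
We have $\Lambda_3(d)/\sqrt d\to c_*$ as $d\to\infty$.
\end{theorem}

\begin{proof}
Let $\psi_0(t)\coloneqq(t+4)(t+1)^2$. Then $\psi_0'(t)=3(t+1)(t+3)$, and $0\le\psi_0\le4$ on $[-3,0]$. The derivative of $\psi_0(t)/t^2$ is $(t+1)(t^2-t-8)/t^3$, so its minimum over $t>0$ is attained at $\tau$. Since $(\tau+4)(\tau+1)=6(\tau+2)$, this minimum is $12/b$.

Define $\psi\coloneqq\psi_0$ on $[-3,\tau]$. To the right of $\tau$, continue it by its second-order Taylor polynomial at $\tau$. This polynomial dominates $12t^2/b$, because $\psi_0(t)-12t^2/b$ has a local minimum with value zero at $\tau$. To the left of $-3$, continue the arc over $[-3,-1]$ by successive even reflections at $-3,-5,-7,\dots$. As $\psi_0'$ vanishes at both ends of this arc, $\psi$ is of class $C^2$. Moreover, $\psi''$ is bounded and $6$-Lipschitz, $\psi(t)\ge12[t]_+^2/b$ on $\R$, and $\psi\le4$ on $(-\infty,0]$.

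Fix $\varepsilon>0$, and let $\phi$ be the convolution of $b\psi/12$ with an even mollifier of sufficiently small support. The lower bound is preserved by Jensen's inequality. Hence there is $A\ge1$, independent of $d$, such that
\[
[t]_+^2\le\phi(t)\le A[t]_+^2+(1+\varepsilon)\frac b3,\qquad|\phi''|\le A,\qquad|\phi'''|\le\frac b2.
\]
By Lemma~\ref{lem:trace}, $\Psi(X)\coloneqq\tr\phi(-X)$ satisfies the assumptions of Lemma~\ref{lem:homog} with $\theta=(1+\varepsilon)bd/3$ and $M=b/2$. Thus
\[
\Lambda_3(d)\le(1+\varepsilon)^{3/2}\,\frac34b^{3/2}\sqrt d+C(A,\varepsilon).
\]
Letting $d\to\infty$ and then $\varepsilon\to0$, and using Theorem~\ref{thm:lower}(ii), we obtain the assertion.
\end{proof}

\begin{remark}
Since $c_*<8/9$, convexity has a definite cost. In fact, the proof of Theorem~\ref{thm:lower}(iii) for $p=3$ uses only monotonicity, which is equivalent to $-\nabla P\succeq O$. Hence any $3$-normalized function with $M_3(P)<\frac89\sqrt d$ yields, at some $X$, a multiplier estimate $-\gamma\nabla P(X)$ that is not positive semidefinite. For this reason, Section~\ref{sec:method} uses the convex functions.
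\end{remark}

We turn to a closed convex cone $K$ with nonempty interior. A \emph{$\nu$-self-concordant barrier} for $K$ is a convex $C^3$ function $B$ on $\operatorname{int}K$ that tends to $+\infty$ at the boundary and satisfies
\[
|\D^3B[h^3]|\le2(\D^2B[h^2])^{3/2},\qquad(\D B[h])^2\le\nu\,\D^2B[h^2].
\]
We use the standard inequality~\cite[Theorem~4.2.4]{Nes}
\begin{align}\label{eq:semi}
\langle\nabla B(y),z-y\rangle\le\nu\qquad\forall y\in\operatorname{int}K,\ \forall z\in K.
\end{align}

\begin{theorem}\label{thm:barrier}
There is an absolute constant $C$ with the following property. If $K$ has a $\nu$-self-concordant barrier and $\rho$ is the Euclidean distance to $K$, then there is a $C^2$ function $P$ such that
\[
\rho^3\le P\le C\rho^3,\qquad M_3(P)\le8\sqrt\nu+C,
\]
and $P$ has no stationary point outside $K$.
\end{theorem}

\begin{proof}
For $t\in[1,2]$, consider the Moreau envelope $B_t(x)\coloneqq\min_y\{\frac t2\Vert x-y\Vert^2+B(y)\}$. Its minimizer $y_t$ is the barrier-based smoothing of the projection used in~\cite{CL}, and it satisfies $t(x-y_t)=\nabla B(y_t)$. By the implicit function theorem, $y_t$ is of class $C^2$ in $(t,x)$, with $x$-derivative $J\coloneqq t(tI+\nabla^2B(y_t))^{-1}$. Differentiating $\nabla B_t=t(x-y_t)$ gives
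\[
\nabla^2B_t=t(I-J),\qquad\D^3B_t[h^3]=\D^3B(y_t)[(Jh)^3].
\]
Thus $O\preceq\nabla^2B_t\preceq tI$. Since $\lambda t^2/(t+\lambda)^2\le t/4$ for $\lambda\ge0$, we have $\D^2B(y_t)[(Jh)^2]\le\frac t4\Vert h\Vert^2$. Self-concordance then yields $\Vert\D^3B_t\Vert\le2(t/4)^{3/2}$.

Let $z$ be the projection of $x$ onto $K$. By~\eqref{eq:semi},
\[
\rho(x)^2\le\Vert x-y_t\Vert^2\le\Vert x-z\Vert^2+2\langle x-y_t,z-y_t\rangle\le\rho(x)^2+2\nu.
\]
A single envelope need not be bounded on $K$, so we take a difference of two. As $\partial_tB_t=\frac12\Vert x-y_t\Vert^2$, the function
\[
\Psi(x)\coloneqq2\bigl(B_2(x)-B_1(x)\bigr)=\int_1^2\Vert x-y_t\Vert^2\,dt
\]
satisfies $\rho^2\le\Psi\le\rho^2+2\nu$, $\Vert\D^2\Psi\Vert\le4$, and $\Vert\D^3\Psi\Vert\le2$. Lemma~\ref{lem:homog} with $A=4$, $\theta=2\nu$, $M=2$, and $\varepsilon=1/20$ gives the bounds. Finally, homogeneity implies $\langle\nabla P(x),x\rangle=3P(x)>0$ outside $K$.
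\end{proof}

\begin{remark}
The order $\sqrt\nu$ is sharp, because $\nu=d$ for $\S^d_+$. Moreover, Theorem~\ref{thm:lower} uses diagonal matrices only. Hence Theorems~\ref{thm:convex} and~\ref{thm:all} also hold for the orthant $\R^d_+$, by restriction of the functions constructed above. To leading order, a matrix inequality of size $d$ can thus be penalized exactly as smoothly as $d$ scalar inequalities.
\end{remark}

\section{A penalty method based on the proposed functions}\label{sec:method}
This section verifies that the proposed convex functions can be used to find second-order stationary points of~\eqref{NSDP}. Fix $p\in\{3,4\}$ and $\kappa>d$, and define the $C^2$ functions
\[
\mathcal P(x)\coloneqq\frac12\Vert g(x)\Vert^2+\widehat P_{p,\kappa}(G(x)),\qquad\F(x;\gamma)\coloneqq f(x)+\gamma\mathcal P(x).
\]
Algorithm~\ref{alg} is a simplified form of the method of~\cite{Yam}. As in that paper, its subproblems can be treated by a trust region method, provided that the relevant level sets are bounded.

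\begin{algorithm}[ht]
\caption{(Penalty method)}\label{alg}
\begin{algorithmic}[1]
\State Take a feasible point $x_0$ and positive sequences $\gamma_k\to\infty$ and $\delta_k\to0$. Put $k\coloneqq1$.
\State Apply a second-order descent method to $\F(\,\cdot\,;\gamma_k)$, starting from the better of $x_0$ and $x_{k-1}$, to find $x_k$ with
\[
\F(x_k;\gamma_k)\le f(x_0),\qquad\Vert\nabla\F(x_k;\gamma_k)\Vert\le\delta_k,\qquad\nabla^2\F(x_k;\gamma_k)\succeq-\delta_kI.
\]
\State Increase $k$ by one and return to Step~2.
\end{algorithmic}
\end{algorithm}

Following~\cite{AMS,Yam}, we say that a feasible point $\bar x$ satisfies the \emph{generalized Polyak--\L ojasiewicz inequality} if $\mathcal P(x)\le\omega(x)\Vert\nabla\mathcal P(x)\Vert$ near $\bar x$, where $0\le\omega(x)\to0$ as $x\to\bar x$. Since $\widehat P_{p,\kappa}$ is semialgebraic, this holds for analytic $g$ and $G$ by the \L ojasiewicz gradient inequality for subanalytic functions~\cite{BDL}.

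\begin{theorem}
Let $\bar x$ be an accumulation point of a sequence generated by Algorithm~\ref{alg}. Then:
\begin{itemize}
\item[(i)] $\bar x$ is feasible and is an AKKT point;
\item[(ii)] if $\bar x$ satisfies the generalized Polyak--\L ojasiewicz inequality, then it is both an AKKT2 point and a CAKKT2 point.
\end{itemize}
\end{theorem}

\begin{proof}
Pass to a subsequence along which $x_k\to\bar x$ and orthogonal matrices diagonalizing $G_k\coloneqq G(x_k)$ converge. Put
\[
w_k\coloneqq w(G_k),\qquad y_k\coloneqq-\gamma_kg(x_k),\qquad Z_k\coloneqq p\,c_{p,\kappa}\gamma_k[w_kI-G_k]_+^{p-1}\succeq O.
\]
In the common eigenbasis, denote the eigenvalues of $G_k$ and $Z_k$ by $\lambda_j$ and $z_j$, omitting the index $k$.

We first show item~(i). The inequality $\gamma_k\mathcal P(x_k)\le f(x_0)-f(x_k)$ implies that $\bar x$ is feasible, and thus $w_k\to0$ by Lemma~\ref{lem:basic}. Lemma~\ref{lem:smooth} gives $\nabla_xL(x_k,y_k,Z_k)=\nabla\F(x_k;\gamma_k)\to0$. Let $\mathcal A$ and $\mathcal B$ index the positive and the zero eigenvalues of $G(\bar x)$. For large $k$ and $i\in\mathcal A$, we have $\lambda_i>w_k$ and hence $z_i=0$. This proves item~(i).

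Under the assumption of item~(ii),
\[
\gamma_k\mathcal P(x_k)\le\omega(x_k)(\delta_k+\Vert\nabla f(x_k)\Vert)\to0.
\]
If $z_j>0$, then $0<w_k-\lambda_j\le\alpha w_k$ by~\eqref{eq:w}, and so $|\lambda_j|\le\alpha w_k$. Since $(sw_k)^p\le\rho(G_k)^p\le\mathcal P(x_k)$, we obtain
\[
\zeta_k\coloneqq\max_j|\lambda_j|z_j\le p\,c_{p,\kappa}(\alpha/s)^p\,\gamma_k\mathcal P(x_k)\to0.
\]
This gives the CAKKT conditions.

It remains to prove~\eqref{eq:second}. Let $k$ be large, let $h\in S(x_k,\bar x)$, and write $H=\D G(x_k)h$ in the eigenbasis of $G_k$. Then $H_{ij}=0$ for $i,j\in\mathcal B$, and
\[
-\delta_k\Vert h\Vert^2\le h^\top\nabla^2\F(x_k;\gamma_k)h=h^\top\nabla^2_{xx}L(x_k,y_k,Z_k)h+\gamma_k\D^2\widehat P_{p,\kappa}(G_k)[H^2].
\]
If $G_k\succeq O$, then both $Z_k$ and the last term vanish, and there is nothing to prove. Otherwise, $[w_kI-G_k]_+$ is supported on $\mathcal B\times\mathcal B$, so $\D w(G_k)[H]=0$ by~\eqref{eq:a} and homogeneity. Formulas~\eqref{eq:der} and~\eqref{eq:DK} then give
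\[
\gamma_k\D^2\widehat P_{p,\kappa}(G_k)[H^2]=2\sum_{i\in\mathcal A}\sum_{j\in\mathcal B}\frac{z_jH_{ij}^2}{\lambda_i-\lambda_j}
=2\langle Z_k,HG_k^\dagger H\rangle+2\sum_{i\in\mathcal A}\sum_{j\in\mathcal B}\frac{\lambda_jz_jH_{ij}^2}{\lambda_i(\lambda_i-\lambda_j)}.
\]
The denominators stay away from zero, so the last sum is $O(\zeta_k)\Vert h\Vert^2$. Hence~\eqref{eq:second} holds with $\varepsilon_k=\delta_k+O(\zeta_k)$.
\end{proof}

\begin{remark}
The comparison of the Hessian with the curvature term follows the argument of~\cite{Yam}. For the unshifted function used there, $z_j>0$ forces $\lambda_j<0$. The last sum is then nonpositive, and AKKT2 holds without the Polyak--\L ojasiewicz inequality. With the shift, small positive eigenvalues also receive multipliers, which is why we assume the inequality for AKKT2 as well.
\end{remark}

\section{Conclusion}\label{sec:conc}
We have determined, to leading order in $d$, the least Lipschitz constant of the Hessian of a normalized penalty function for $\S^d_+$, both with and without convexity. We have also found the corresponding constant for convex penalty functions of order four. Yamakawa's quartic function is exactly optimal among convex spectral formulas independent of $d$, and its best possible convex improvement is asymptotically a factor of $64$. For general cones, the Hessian constant is at most of the order of the square root of the barrier parameter.

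These results concern the constants that enter the analysis of second-order methods; they are not lower bounds on iteration counts. It would be worthwhile to study the numerical effect of the shift, and to decide whether the function in Theorem~\ref{thm:barrier} can always be chosen convex.

\begin{thebibliography}{99}
\bibitem{AHV} R.~Andreani, G.~Haeser, and D.~S. Viana. Optimality conditions and global convergence for nonlinear semidefinite programming. \emph{Math. Program.}, 180:203--235, 2020.
\bibitem{AMS} R.~Andreani, J.~M. Mart\'{\i}nez, and B.~F. Svaiter. A new sequential optimality condition for constrained optimization and algorithmic consequences. \emph{SIAM J. Optim.}, 20:3533--3554, 2010.
\bibitem{Ban} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 7:36--44, 1938.
\bibitem{Bha} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~Lewis. The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. \emph{SIAM J. Optim.}, 17:1205--1223, 2007.
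\bibitem{CL} C.~B. Chua and Z.~Li. A barrier-based smoothing proximal point algorithm for NCPs over closed convex cones. \emph{SIAM J. Optim.}, 23:745--769, 2013.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem{LYF} H.~Li, Y.~Yamakawa, and E.~H. Fukuda. Second-order sequential optimality conditions for nonlinear semidefinite optimization problems. arXiv:2507.21495, 2025.
\bibitem{Lin} J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.}, 15:211--225, 1922.
\bibitem{NS} A.~S. Nemirovskii and S.~M. Semenov. On polynomial approximation of functions on Hilbert space. \emph{Mat. Sb.}, 92(134):257--281, 1973.
\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NP} Y.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.
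\bibitem{Olo} V.~M. Olovyanishnikov. On the question of inequalities between upper bounds of consecutive derivatives on a half-line. \emph{Uspekhi Mat. Nauk}, 6(2):167--170, 1951.
\bibitem{SG1} T.~Samakhoana and B.~Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.
\bibitem{SG2} T.~Samakhoana and B.~Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.
\bibitem{SC} I.~J. Schoenberg and A.~Cavaretta. Solution of Landau's problem concerning higher derivatives on the halfline. MRC Technical Summary Report 1050, University of Wisconsin, 1970.
\bibitem{Wel} J.~C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \emph{J. Differential Geom.}, 8:135--152, 1973.
\bibitem{Yam} Y.~Yamakawa. A twice continuously differentiable penalty function for nonlinear semidefinite programming problems and its application. arXiv:2509.19919, 2025.
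\end{thebibliography}

\end{document}
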